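# PROJECTION ONTO A POLYHEDRON WITH SPARSE ROWS AT NEARLY THE COST OF A CHOLESKY FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized multilevel algorithm is given for projecting a point onto the polyhedron $\mathbf l\le \mathbf{Ax}\le \mathbf u$, $\mathbf{lo}\le \mathbf x\le \mathbf{hi}$. Suppose that the $m$ rows of $\mathbf A$ have a bounded number of nonzeros. Then, for every sparsity pattern and every ordering of the rows, the projection is computed to within $\epsilon$ at the cost of one conventional sparse Cholesky factorization of $\mathbf{AA}^{\mathsf T}+\mathbf I$, multiplied by logarithmic factors. For general rows, the bound is larger by at most the maximum number of nonzeros in a row. Operations are counted in exact real arithmetic. A bound for the solution and a multiplier is required, and it enters only through its logarithm. The result extends to feasible linear programs with bounded variables. For bounded row counts and a nested dissection ordering with separators of size $m^\alpha$, the cost is $m+m^{3\alpha}$ up to logarithmic factors. This is nearly linear when $\alpha\le1/3$, and it improves the interior point bound $m^{1/2+2\alpha}$ when $1/4<\alpha<1/2$.

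**Key words.** polyhedral projection, sparse Cholesky factorization, nested dissection, multilevel optimization, rescaling, linear programming

**AMS subject classifications.** 90C06, 90C20, 90C05, 65F50, 65Y20

## 1. Introduction.

This paper concerns the cost of solving

$$\min\left\{\tfrac12\|\mathbf y-\mathbf x\|^2:\ \mathbf l\le \mathbf{Ax}\le \mathbf u,\quad \mathbf{lo}\le \mathbf x\le \mathbf{hi}\right\},\tag{1.1}$$

where $\mathbf A\in\mathbb R^{m\times n}$ has nonzero columns $\mathbf a_j$, the bounds may be infinite, and the feasible set is nonempty. The solution $\mathbf x^*$ has a multiplier $\boldsymbol\lambda^*\in\mathbb R^m$ for which

$$x_j^*=\operatorname{mid}\{lo_j,\ y_j+\mathbf a_j^{\mathsf T}\boldsymbol\lambda^*,\ hi_j\},\tag{1.2}$$

with $\lambda_i^*>0$ only if $(\mathbf{Ax}^*)_i=l_i$ and $\lambda_i^*<0$ only if $(\mathbf{Ax}^*)_i=u_i$. Here mid is the median.

If the active constraints were known, then (1.1) would reduce to a linear system whose pattern is contained in that of $\mathbf{AA}^{\mathsf T}$. Hager and Zhang [12] organize their projection algorithm around this system. They estimate the active set by gradient steps, modify a sparse Cholesky factor as the estimate changes, and use the multilevel scheme of [5] to settle constraints in small blocks before the blocks are coupled. Their code is fast, but its analysis gives no bound on the work. This raises a basic question: how much more does it cost to find the active constraints than to factor the matrix once?

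For matrices with sparse rows, we show that only logarithmic factors are lost. Fix any ordering of the rows. Let $c_i$ be the number of structural nonzeros in column $i$ of the Cholesky factor of $\mathbf{AA}^{\mathsf T}+\mathbf I$, so that the conventional factorization takes $\Theta(\sum c_i^2)$ operations. Let $d_i$ be the number of nonzeros in row $i$ of $\mathbf A$, and define

$$W=\sum_{i=1}^m(d_i+1)\,c_i^2 .\tag{1.3}$$

Let $a\ge1$ bound the absolute row and column sums of $\mathbf A$. Arithmetic operations, comparisons, elementary functions, and standard normal samples are exact and have unit cost.

**THEOREM 1.1.** *Suppose that we are given $\epsilon>0$, $\delta\in(0,1)$, and $\rho>0$ such that $\|\mathbf x^*\|_\infty\le\rho$ and $\|\boldsymbol\lambda^*\|_\infty\le\rho$ for some multiplier. Let $\ell=\log_2(2+a\rho/\epsilon)$. There is an algorithm which, with probability at least $1-\delta$, computes $\mathbf x$ with $\|\mathbf x-\mathbf x^*\|\le\epsilon$ in*

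$$O\!\left(W\,\ell\,\log^{14}(W\ell/\delta)\right)$$

*operations.*

When the $d_i$ are bounded, $W$ is the operation count of the factorization up to a constant. No assumption is made about rank, interior points, strict complementarity, or uniqueness of the multiplier. Corollary 7.3 gives the analogous result for linear programming.

A standard path-following method [18] factors a matrix $O(\sqrt{m+n})$ times for each bit of accuracy. Cohen, Lee, and Song [4] removed this overhead for dense linear programs. For treewidth $\tau$, Dong, Lee, and Ye [7] obtained the bound $\widetilde O(n\tau^2)$, which was improved by fast matrix multiplication in [10] and extended to quadratic programs in [11]. These bounds charge every variable for the largest separator, while a factorization pays for each separator according to its own size.

The closest earlier result is that of Dong, Goranci, Li, Sachdeva, and Ye [6]. For linear programs with $n=O(m)$ and recursive separators of size $m^\alpha$, they obtain $\widetilde O(m+m^{1/2+2\alpha})$ using fast matrix multiplication. They describe this as a natural barrier for interior point methods, since each of $\sqrt m$ iterations applies a dense matrix of order $m^\alpha$, and they ask whether the cost of nested dissection can be matched. With bounded row counts and the ordering of [16], Theorem 1.1 gives $\widetilde O(m+m^{3\alpha})$. At $\alpha=1/3$, for example, $m^{7/6}$ is replaced by $m$. Thus for sparse rows and conventional matrix multiplication the answer is yes, and it is yes for every pattern and ordering. The stronger bound $m^{\omega\alpha}$ sought in [6], where $\omega$ is the matrix multiplication exponent, is not obtained here, and for $\alpha\ge1/2$ the bound of [6] is at least as good as ours.

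The algorithm does not follow a central path. The optimality conditions are distributed over a binary tree. An edge that carries $f$ unknowns can be updated in $O(f^2)$ operations, so the budget allows about $f$ updates of that edge, regardless of how many constraints lie below it. Two results make this possible. The first is an iteration in which each edge runs at its own rate, and whose total work is proportional to a weighted 1-norm of the solution. The second is an error bound with an absolute constant. It shows how to rescale the edges so that this norm stays near $\sum f^3$ while the error is halved.

Several ingredients are borrowed. The reflections are those of Peaceman–Rachford splitting [15], and asynchronous networks of such reflections appear in [1]. Splitting with a fixed factorization is combined with a barrier in [14]. Alternating a simple iteration with a rescaling is the strategy of Chubanov [3], and Gaussian smoothing is a familiar device [8]. The aim of making the number of steps depend on a dimension, and not on the number of constraints, is that of Lee and Sidford [13].

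Section 2 converts an ordering into a tree, and section 3 writes the optimality conditions on this tree. Section 4 introduces a damped and perturbed system, which is solved in section 5. The error bound is proved in section 6. Section 7 states the algorithm and proves Theorem 1.1.

**Notation.** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathbb E$ is expectation. $\widetilde O$ suppresses logarithmic factors. The letter $C$ denotes an absolute constant whose value may change. A constant $\theta\in(0,1/2]$ is fixed in section 7. The constants in $O(\cdot)$ may depend on $\theta$, but $C$ does not.

## 2. Column trees.

Append the columns of $-\mathbf I$ to $\mathbf A$, giving columns $\mathbf a_1,\dots,\mathbf a_N$ with $N=n+m$. Then (1.1) becomes

$$\min\Big\{\sum_{j=1}^N\varphi_j(x_j):\ \sum_{j=1}^N\mathbf a_jx_j=\mathbf 0\Big\}.$$

For $j\le n$, $\varphi_j$ is $\frac12(x_j-y_j)^2$ restricted to $[lo_j,hi_j]$, while $\varphi_{n+i}$ is the indicator function of $[l_i,u_i]$. With $x^*_{n+i}=(\mathbf{Ax}^*)_i$, we have $\mathbf a_j^{\mathsf T}\boldsymbol\lambda^*\in\partial\varphi_j(x_j^*)$ for every $j$.

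A *column tree* is a rooted tree with leaves $1,\dots,N$ in which every interior node has two children. For a leaf $j$, let $\mathcal B_j$ be the support of $\mathbf a_j$. For an interior node $v$, let $\mathcal B_v$ be the set of rows with a nonzero both in a column below $v$ and in a column not below $v$. The *cost* of the tree is $\sum_v(1+|\mathcal B_v|)^3$.

**PROPOSITION 2.1.** *A column tree of height $O(\log N)$ and cost $O(W\log N)$ can be constructed in $O(W\log N)$ operations.*

*Proof.* Let $\mathcal K_i$ be the pattern of column $i$ of the Cholesky factor. We use these standard facts about the elimination forest [17]: $\mathcal K_i$ is a clique of the filled graph, its elements other than $i$ are ancestors of $i$, and these elements lie in $\mathcal K_k$ for the parent $k$ of $i$.

Attach each column as a child of the first row $i$ in its support. The support then lies in $\mathcal K_i$. Hence the columns attached within the subtree of a row $k$ are the only columns that meet the rows of this subtree, and their remaining nonzeros lie in $\mathcal K_k\setminus\{k\}$.

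Join the forest under a new root, and replace each vertex that has children by a path with one copy for each child. The result is a tree $\mathcal S$ with $O(N)$ vertices and degree at most 3. Deleting an edge of $\mathcal S$ cuts off some of the branches of one original vertex $i$. The rows shared by the two sides therefore lie in $\mathcal K_i$, and no rows are shared if $i$ is the new root.

Now split $\mathcal S$ recursively by deleting edges, in the manner of [2]. If a piece touches at most three deleted edges, delete an edge that leaves at most $3/4$ of its vertices on each side. If it touches four, delete an edge that separates two of them from the other two. Both choices exist since the degree is at most 3. No piece touches more than four deleted edges, and at least every second split is balanced. Discard the pieces without columns and contract nodes with one child. This gives a column tree of height $O(\log N)$ in which each $\mathcal B_v$ is covered by four cliques.

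The $k$th largest element $i$ of a clique has $c_i\ge k$. Some clique contains a quarter of $\mathcal B_v$, so

$$|\mathcal B_v|^3\le192\sum_{i\in\mathcal B_v}c_i^2 .$$

Nodes of equal depth have disjoint sets of columns. Consequently, row $i$ lies in at most $d_i+1$ of the sets $\mathcal B_v$ at each depth. Since $N\le W$, summation bounds the cost. The elimination forest, the splitting, and the sets $\mathcal B_v$ are all computed in $O(\log N)$ operations per nonzero of $[\mathbf A,-\mathbf I]$. ∎

Fix this tree, and let $h$ be its height. The edge that joins a node $v$ to its parent is also called $v$, and sums over $v$ extend over the edges. Let $f_v$ be the largest value of $1+|\mathcal B_w|$ when $w$ is $v$, its parent, its sibling, or one of its children. Define

$$M=\sum_vf_v^3=O(W\log N),\qquad L=\big\lceil C_0\big(h+\log(M\ell/\delta)\big)\big\rceil,\qquad \eta=\frac{\theta^4}{L^2}.\tag{2.1}$$

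Note that $M\ge N$. The constant $C_0$ is chosen after $\theta$. It is so large that $L\ge6$ and $e^{L/2}$ exceeds each of the finitely many quantities of the form $O(M^iL^j)$ that occur below.

## 3. Optimality conditions on the tree.

For a leaf $j$, let $\mathbf E_j=\mathbf a_j$ and $z_j^*=x_j^*$. For an interior node $v$, let $\mathbf E_v$ consist of the columns of the identity indexed by $\mathcal B_v$. The sum of $\mathbf a_jx_j^*$ over the columns below $v$ vanishes outside $\mathcal B_v$, so it can be written $\mathbf E_v\mathbf z_v^*$. In both cases let $\mathbf t_v^*=\mathbf E_v^{\mathsf T}\boldsymbol\lambda^*$. These vectors have dimension at most $f_v$, and they are empty at the root.

The pairs $(\mathbf z_v^*,\mathbf t_v^*)$ satisfy one *relation* at each node. At a leaf it is $t_j\in\partial\varphi_j(z_j)$. At an interior node $v$ with children $v'$ and $v''$, it is

$$(\mathbf z_v,\mathbf z_{v'},\mathbf z_{v''})\in\mathcal L_v,\qquad(-\mathbf t_v,\mathbf t_{v'},\mathbf t_{v''})\in\mathcal L_v^\perp,$$

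where $\mathcal L_v$ is the null space of $[-\mathbf E_v,\mathbf E_{v'},\mathbf E_{v''}]$.

A *scaling* consists of a number $\sigma>0$ and, for each edge, centers $\mathbf z_v^c$, $\mathbf t_v^c$ and an invertible matrix $\mathbf P_v$, which is a positive scalar for a leaf. The scaled variables are

$$\mathbf p_v=\sigma^{-1}\mathbf P_v(\mathbf z_v-\mathbf z_v^c),\qquad \mathbf q_v=\sigma^{-1}\mathbf P_v^{-\mathsf T}(\mathbf t_v-\mathbf t_v^c).\tag{3.1}$$

In these variables, a leaf relation is still the graph of the subdifferential of a convex function. An interior relation says that $(\mathbf p_v,\mathbf p_{v'},\mathbf p_{v''})$ and $(-\mathbf q_v,\mathbf q_{v'},\mathbf q_{v''})$ lie in translates of a subspace and of its orthogonal complement. Suppose that $\Delta\mathbf p$ is the difference of the $\mathbf p$ parts of two solutions of this relation, and $\Delta\mathbf q$ is the difference of the $\mathbf q$ parts of any two solutions. Then

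$$\Delta\mathbf q_v^{\mathsf T}\Delta\mathbf p_v=\Delta\mathbf q_{v'}^{\mathsf T}\Delta\mathbf p_{v'}+\Delta\mathbf q_{v''}^{\mathsf T}\Delta\mathbf p_{v''}.\tag{3.2}$$

Each edge carries a downward *wave* $\mathbf w_v^\downarrow=\mathbf p_v+\mathbf q_v$ and an upward wave $\mathbf w_v^\uparrow=\mathbf p_v-\mathbf q_v$. The waves that enter a node determine a unique solution of its relation, and hence they determine the waves that leave. At an interior node this follows from orthogonal decomposition, and the map is an affine isometry. At a leaf, $p$ is the proximal point of $w^\downarrow$. The map is then piecewise linear with at most two breakpoints, and

$$|\Delta w^\downarrow|^2-|\Delta w^\uparrow|^2=4\,\Delta p\,\Delta q\ge0.\tag{3.3}$$

All of these maps can be formed in $O(M)$ operations.

We use two copies of the waves, labeled $+$ and $-$. Thus a wave vector $\mathbf w$ has blocks

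$$\mathbf w_v=(\mathbf w_v^{\downarrow+},\mathbf w_v^{\uparrow+},\mathbf w_v^{\downarrow-},\mathbf w_v^{\uparrow-}),\qquad\text{and we define}\qquad|\mathbf w|=\sum_vf_v\|\mathbf w_v\|.$$

Let $\mathbf S$ map the incoming waves to the outgoing waves at all nodes, in each copy. It is nonexpansive. Let $\mathbf w^*$ contain the waves of the scaled solution $(\mathbf p^*,\mathbf q^*)$ in both copies. Then $\mathbf S(\mathbf w^*)=\mathbf w^*$ and

$$\|\mathbf p_v^*\|+\|\mathbf q_v^*\|\le\|\mathbf w_v^*\|\le2(\|\mathbf p_v^*\|+\|\mathbf q_v^*\|).\tag{3.4}$$

A scaling is *valid* if $|\mathbf w^*|\le M/\eta$. In sections 4–6 a valid scaling is fixed. Our goal is a valid scaling with $\sigma$ replaced by $\sigma/2$.

## 4. A damped and perturbed system.

Three changes are made in the equation $\mathbf w=\mathbf S(\mathbf w)$.

First, each leaf map is replaced by its average over shifts of the argument in $[-\eta,\eta]$. The resulting map $\mathbf S_\eta$ is nonexpansive, its derivative has Lipschitz constant $1/\eta$, and each leaf output differs from that of $\mathbf S$ by at most $\eta$. Since the shifts have mean zero, Jensen's inequality gives

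$$\|\mathbf S_\eta(\mathbf w)-\mathbf w^*\|^2\le\|\mathbf w-\mathbf w^*\|^2+N\eta^2.\tag{4.1}$$

Second, the waves are damped by the map $\mathbf H$ with blocks

$$\mathbf H_v(\mathbf w_v)=\mathbf w_v-\eta f_v\,\chi\!\left(\frac{\|\mathbf w_v\|}{f_v}\right)\frac{\mathbf w_v}{\|\mathbf w_v\|},\qquad \chi(s)=\frac12\left[\frac{s}{\sqrt{1+s^2}}+\tanh\frac{\operatorname{arsinh}s}{L}\right],$$

where $\mathbf H_v(\mathbf 0)=\mathbf 0$. The function $\chi$ is odd and smooth, with $0<\chi'\le1$ and $|\chi''|\le C$. On $[0,\infty)$ it is concave and at most 1, and $\chi(1)\ge1/3$. It follows that $\mathbf H_v$ moves its argument by at most $\eta f_v$, and that its derivative has Lipschitz constant $O(1)$. This derivative is symmetric, with eigenvalues $1-\eta\chi'(s)$ and $1-\eta\chi(s)/s$ for $s=\|\mathbf w_v\|/f_v$, so its norm is less than 1. Moreover, $\chi'(s)\ge1/(7Ls)$ for $1\le s\le\sinh L$. Hence, for $f_v\le R\le e^{L/2}$,

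$$\mathbf H_v\text{ has Lipschitz constant }1-\frac{\eta f_v}{7LR}\text{ on the ball }\|\mathbf w_v\|\le R.\tag{4.2}$$

Third, we select a depth $k\in\{1,\dots,h\}$ and say that the edges $v$ at this depth are *probed*. Let $\boldsymbol\Pi$ be the orthogonal projection that replaces the two copies by their mean on each probed edge and leaves the other edges unchanged. Given vectors $\mathbf g=(\mathbf g_v)$ for the probed edges, let $\mathbf G(\mathbf g)$ have blocks $(\mathbf g_v,\mathbf 0,-\mathbf g_v,\mathbf 0)$ on these edges and zero elsewhere. This vector is orthogonal to the range of $\boldsymbol\Pi$. The system to be solved is

$$\mathbf w=\mathbf T(\mathbf w):=\boldsymbol\Pi\,\mathbf S_\eta(\mathbf H(\mathbf w))+\mathbf G(\mathbf g).\tag{4.3}$$

For a solution $\mathbf w(\mathbf g)$, define $\mathbf o(\mathbf g)=\mathbf S_\eta(\mathbf H(\mathbf w(\mathbf g)))$. The *response* of a probed edge is $\boldsymbol\psi_v(\mathbf g)=\frac12(\mathbf o_v^{\uparrow+}-\mathbf o_v^{\uparrow-})$.

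**LEMMA 4.1.** *The system (4.3) has a unique solution, which is continuously differentiable in $\mathbf g$. The vector $\mathbf w^\circ=\mathbf w(\mathbf 0)=\mathbf o(\mathbf 0)$ has equal copies and does not depend on $k$. Moreover,*

$$\|\boldsymbol\psi(\mathbf g)-\boldsymbol\psi(\mathbf g')\|\le\|\mathbf g-\mathbf g'\|,\qquad|\mathbf w(\mathbf g)|+|\mathbf o(\mathbf g)|\le C(M+\|\mathbf g\|^2)/\eta.\tag{4.4}$$

*Proof.* Consider any $\mathbf w$ with $\|\mathbf w-\mathbf w^*\|\le\|\mathbf T(\mathbf w)-\mathbf w^*\|$, and let $\mathbf e=\mathbf w-\mathbf H(\mathbf w)$. Since $\boldsymbol\Pi\mathbf w^*=\mathbf w^*$, (4.1) yields

$$\|\mathbf w-\mathbf w^*\|^2\le\|\mathbf w-\mathbf w^*-\mathbf e\|^2+N\eta^2+2\|\mathbf g\|^2 .$$

Expand the square and use $\|\mathbf e_v\|\le\eta f_v$ to obtain

$$\mathbf e^{\mathsf T}\mathbf w\le\eta|\mathbf w^*|+\eta^2M+\|\mathbf g\|^2\le2M+\|\mathbf g\|^2 .$$

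Each term $\mathbf e_v^{\mathsf T}\mathbf w_v$ is nonnegative, and it is at least $\eta f_v\|\mathbf w_v\|/3$ when $\|\mathbf w_v\|\ge f_v$. Therefore

$$|\mathbf w|\le M+3(2M+\|\mathbf g\|^2)/\eta.\tag{4.5}$$

For $0<\tau<1$, this bound applies to the fixed point of the contraction $\tau\mathbf w^*+(1-\tau)\mathbf T$. A limit point as $\tau\to0$ solves (4.3) and satisfies (4.5). The derivative of $\mathbf T$ is continuous and has norm less than 1 everywhere. This gives uniqueness and, by the implicit function theorem, differentiability.

When $\mathbf g=\mathbf 0$, $\mathbf T$ commutes with the exchange of the copies. Its fixed point then has equal copies, so it is the unique fixed point of $\mathbf S_\eta\circ\mathbf H$.

For two solutions, we have

$$\|\mathbf o-\mathbf o'\|^2\le\|\mathbf w-\mathbf w'\|^2=\|\boldsymbol\Pi(\mathbf o-\mathbf o')\|^2+2\|\mathbf g-\mathbf g'\|^2 .$$

Thus $\|(\mathbf I-\boldsymbol\Pi)(\mathbf o-\mathbf o')\|^2\le2\|\mathbf g-\mathbf g'\|^2$, which implies the first inequality in (4.4). With $\mathbf g'=\mathbf 0$, the Schwarz inequality gives $|(\mathbf I-\boldsymbol\Pi)\mathbf o|\le\sqrt{2M}\|\mathbf g\|$. Since $\boldsymbol\Pi\mathbf o=\boldsymbol\Pi\mathbf w$, the second inequality follows from (4.5). ∎

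The algorithm also needs the derivative of the response. For any $\mathbf w$, let $\mathbf D$ be the derivative of $\mathbf S_\eta\circ\mathbf H$ at $\mathbf w$. For a probed edge $v$, let $\mathbf J_v(\mathbf w)$ be the matrix that maps $\mathbf g_v$ to $\frac12(\dot{\mathbf o}_v^{\uparrow+}-\dot{\mathbf o}_v^{\uparrow-})$, where

$$\dot{\mathbf o}=\mathbf D(\mathbf I-\boldsymbol\Pi\mathbf D)^{-1}\mathbf G(\mathbf g)$$

and the other blocks of $\mathbf g$ are zero. Differentiating (4.3) shows that $\mathbf J_v(\mathbf w(\mathbf g))=\partial\boldsymbol\psi_v/\partial\mathbf g_v$.

**LEMMA 4.2.** *For any $\mathbf w$, we have $\|\mathbf J_v(\mathbf w)\|\le1$, and these matrices can be computed for all probed edges in $O(M)$ operations. If $\|\mathbf g\|^2\le2LM$ and $\|\mathbf w-\mathbf w(\mathbf g)\|\le e^{-L}$, then $\|\mathbf J_v(\mathbf w)-\mathbf J_v(\mathbf w(\mathbf g))\|\le\theta^4/2$.*

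*Proof.* The norm bound follows from the last paragraph of the previous proof, with $\mathbf D$ in place of $\mathbf S_\eta\circ\mathbf H$.

An off-diagonal block of $\mathbf I-\boldsymbol\Pi\mathbf D$ vanishes unless its two edges share a node. The symmetric part of this matrix is positive definite, so block elimination needs no pivoting. Eliminate the edges from the leaves upward. The remaining neighbors of an edge are then at most its sibling and its parent edge, which are adjacent. Hence there is no fill, and the work for edge $v$ is $O(f_v^3)$.

Write the factorization as $\mathbf X\boldsymbol\Lambda\mathbf Y$, where $\mathbf X$ and $\mathbf Y$ are unit block triangular, and let $\mathbf Z$ be the inverse. If $\mathcal I$ is the set of remaining neighbors of $v$, then, as in [9],

$$\mathbf Z_{\mathcal Iv}=-\mathbf Z_{\mathcal{II}}\mathbf X_{\mathcal Iv},\qquad\mathbf Z_{v\mathcal I}=-\mathbf Y_{v\mathcal I}\mathbf Z_{\mathcal{II}},\qquad\mathbf Z_{vv}=\boldsymbol\Lambda_v^{-1}-\mathbf Y_{v\mathcal I}\mathbf Z_{\mathcal Iv}.$$

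A downward sweep gives the blocks of $\mathbf Z$ for equal or adjacent edges in $O(M)$ operations. These determine the diagonal blocks of $\mathbf{DZ}$.

Under the final hypotheses, both points have norm $O(L^3M)$ by (4.4). By (4.2), $\|\mathbf Z\|=O(L^6M)$ at both points. Since $\mathbf D$ has Lipschitz constant $O(L^2)$, the matrix $\mathbf{DZ}$ changes by $O(L^{14}M^2e^{-L})$. The choice of $C_0$ completes the proof. ∎

## 5. A multirate iteration.

By (4.2), damping is weak on an edge whose waves are large. Algorithm 5.1 compensates by updating such an edge more often. It maintains a vector $\mathbf w$, which changes only at isolated times, and a vector $\boldsymbol\xi$, which is piecewise linear in a time variable $t$. Let $\kappa=\eta/(700L^2)$.

---

**Algorithm 5.1** Multirate iteration for (4.3)

Initialize $t=0$, $\mathbf w=\boldsymbol\xi=\mathbf 0$, and $R_v=f_v$. Every edge counts as refreshed at $t=0$.

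Step 1. Set $\mathbf r=\mathbf T(\mathbf w)-\mathbf w$. Advance $t$, with $d\boldsymbol\xi_v/dt=(R_v/f_v)\,\mathbf r_v$, until one of the following occurs:

- (a) $t=3L/\kappa$;
- (b) $\|\boldsymbol\xi_v\|=R_v$ for some edge $v$;
- (c) time $f_v/(4R_v)$ has elapsed since some edge $v$ was refreshed.

Step 2. In case (a), return $\boldsymbol\xi$. Otherwise, refresh $v$ by setting $\mathbf w_v=\boldsymbol\xi_v$. In case (b), also double $R_v$. Go to Step 1.

---

**THEOREM 5.1.** *If the scaling is valid and $\|\mathbf g\|^2\le2LM$, then Algorithm 5.1 returns $\boldsymbol\xi$ with $\|\boldsymbol\xi-\mathbf w(\mathbf g)\|\le e^{-L}$ in $O(L^{10}M)$ operations.*

*Proof.* Let $\bar{\mathbf w}=\mathbf w(\mathbf g)$ and $s_v=\|\bar{\mathbf w}_v\|$. By (4.4), $|\bar{\mathbf w}|=O(L^3M)$. At all times, $\|\mathbf w_v\|\le R_v$ and $\|\boldsymbol\xi_v\|\le R_v$.

Call an edge *slow* if $R_v\le s_v/2$. For a slow edge, let $j_v\in[1,L]$ be the number of doublings needed to achieve $R_v>s_v/2$. Define $U=\sum U_v$, where

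$$U_v=\begin{cases}(f_v/R_v)\big(\|\boldsymbol\xi_v\|^2-2\boldsymbol\xi_v^{\mathsf T}\bar{\mathbf w}_v\big)+4(j_v+1)f_vs_v&\text{if }v\text{ is slow},\\[2pt](f_v/R_v)\,\|\boldsymbol\xi_v-\bar{\mathbf w}_v\|^2&\text{otherwise.}\end{cases}$$

For a slow edge, the first term lies between $-2f_vs_v$ and $2.5f_vs_v$, so

$$6f_vs_v\le U_v\le11Lf_vs_v.\tag{5.1}$$

Initially, $U(0)\le8L|\bar{\mathbf w}|$.

*Doublings.* A doubling never increases $U_v$. If the edge remains slow, the first term increases by at most $f_vs_v$, while the second decreases by $4f_vs_v$. If the edge ceases to be slow, the new value is at most $(2f_v/s_v)(1.5s_v)^2<6f_vs_v$. Otherwise $U_v$ is halved.

If $R_v\ge2s_v$ before the doubling, then $\|\boldsymbol\xi_v-\bar{\mathbf w}_v\|\ge R_v/2$, and $U_v$ decreases by at least $f_vR_v/8$.

*Motion between refreshes.* For either form of $U_v$,

$$\begin{aligned}\frac{dU_v}{dt}&=2\mathbf r_v^{\mathsf T}(\boldsymbol\xi_v-\bar{\mathbf w}_v)\\&=\|\mathbf T_v(\mathbf w)-\bar{\mathbf w}_v\|^2-\|\mathbf w_v-\bar{\mathbf w}_v\|^2-\|\mathbf r_v\|^2+2\mathbf r_v^{\mathsf T}(\boldsymbol\xi_v-\mathbf w_v).\end{aligned}$$

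Suppose that $\mathbf H_v$ has Lipschitz constant $1-\gamma_v\in[0,1]$ on the ball of radius $\max\{R_v,s_v\}$. We sum over $v$ and use the inequalities

$$\|\mathbf T(\mathbf w)-\bar{\mathbf w}\|\le\|\mathbf H(\mathbf w)-\mathbf H(\bar{\mathbf w})\|,\qquad\|\mathbf w_v-\bar{\mathbf w}_v\|^2\ge\tfrac12\|\boldsymbol\xi_v-\bar{\mathbf w}_v\|^2-\|\boldsymbol\xi_v-\mathbf w_v\|^2 .$$

This gives

$$\frac{dU}{dt}\le-\sum_v\frac{\gamma_v}2\|\boldsymbol\xi_v-\bar{\mathbf w}_v\|^2+\sum_v\Big(3\|\boldsymbol\xi_v-\mathbf w_v\|^2-\tfrac12\|\mathbf r_v\|^2\Big).\tag{5.2}$$

Consider an interval that starts at a refresh of $v$ and ends no later than the next one. Its length is at most $f_v/(4R_v)\le1/4$, so the Schwarz inequality yields

$$\int\|\boldsymbol\xi_v-\mathbf w_v\|^2\,dt\le\frac1{16}\int\|\mathbf r_v\|^2\,dt .$$

The weight $e^{\kappa t}$ varies by less than a factor 2 on the interval. Therefore the last sum in (5.2) has a nonpositive integral over $[0,t]$, with or without this weight.

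*The radii.* Take $\gamma_v=0$ in (5.2). Since $U\ge0$, the decreases at the doublings total at most $U(0)$. After the latest doubling of $v$, either $R_v<4s_v$, or $f_vR_v$ is at most 16 times the decrease at that doubling. Hence, at all times,

$$\sum_vf_vR_v\le M+4|\bar{\mathbf w}|+16\,U(0)=O(L^4M).\tag{5.3}$$

In particular, the number of refreshes is finite.

*Convergence.* By (5.3) and (4.2), we may take $\gamma_v=\eta f_v/(7L\max\{R_v,s_v\})$. Then $\frac12\gamma_v\|\boldsymbol\xi_v-\bar{\mathbf w}_v\|^2$ is at least $\eta f_vs_v/(56L)$ for a slow edge, and at least $\eta U_v/(28L)$ for any other edge. By (5.1), it is at least $\kappa U_v$ in both cases. Thus (5.2) implies $U(t)\le e^{-\kappa t}U(0)$.

At termination $U<1$, so no edge is slow, and

$$\|\boldsymbol\xi-\bar{\mathbf w}\|^2\le e^{-3L}U(0)\max_vR_v\le e^{-2L}.$$

*Work.* A refresh of $v$ changes the outputs of only the two nodes at its ends. Thus $\mathbf r$ changes on at most five edges. On these edges we bring $\boldsymbol\xi$ up to date, recompute $\mathbf r$, and find the next event times from scalar quadratic equations. With the event times stored in a heap, this takes $O(f_v^2+L)$ operations.

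The final time is $O(L^5)$, so edge $v$ is refreshed $O(L^5R_v/f_v)$ times, where $R_v$ is its final radius. The total work is $O(L^6\sum f_vR_v)$, and (5.3) completes the proof. ∎

## 6. An error bound.

For each copy, define

$$\mathbf p_v^\pm=\tfrac12(\mathbf w_v^{\downarrow\pm}+\mathbf o_v^{\uparrow\pm}),\qquad\mathbf q_v^\pm=\tfrac12(\mathbf w_v^{\downarrow\pm}-\mathbf o_v^{\uparrow\pm}),\tag{6.1}$$

where $\mathbf w=\mathbf w(\mathbf g)$ and $\mathbf o=\mathbf o(\mathbf g)$. Let $(\mathbf p^\circ,\mathbf q^\circ)$ be the common value when $\mathbf g=\mathbf 0$. This will be the next center, and its errors are

$$\Delta\mathbf p_v=\mathbf p_v^*-\mathbf p_v^\circ,\qquad\Delta\mathbf q_v=\mathbf q_v^*-\mathbf q_v^\circ .$$

Validity and (4.4) give

$$\sum_vf_v(\|\Delta\mathbf p_v\|+\|\Delta\mathbf q_v\|)\le CM/\eta.\tag{6.2}$$

We show that the dual error is much smaller than this in the directions where a probe moves the primal variable, and conversely.

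### 6.1. A single perturbation.

On a probed edge, (4.3) and (6.1) imply

$$\mathbf p_v^+-\mathbf p_v^-=\mathbf g_v+\boldsymbol\psi_v(\mathbf g),\qquad\mathbf q_v^+-\mathbf q_v^-=\mathbf g_v-\boldsymbol\psi_v(\mathbf g).\tag{6.3}$$

**PROPOSITION 6.1.** *If the scaling is valid, then for every depth and every $\mathbf g$,*

$$\sum_{v\ \mathrm{probed}}\Big(|\Delta\mathbf q_v^{\mathsf T}(\mathbf p_v^+-\mathbf p_v^-)|+|\Delta\mathbf p_v^{\mathsf T}(\mathbf q_v^+-\mathbf q_v^-)|\Big)\le C(M+\|\mathbf g\|^2).\tag{6.4}$$

*Proof.* Define

$$\alpha_v=f_v+\|\mathbf w_v^*\|+\|\mathbf w_v^\circ\|+\|\mathbf w_v\|+\|\mathbf o_v\|,\qquad\mathcal E=\eta\sum_vf_v\alpha_v .$$

By (4.4), $\mathcal E\le C(M+\|\mathbf g\|^2)$. All vectors associated with edge $v$ in this proof have norm at most $C\alpha_v$. If two of them are perturbed by $C\eta f_v$, their inner product changes by at most $C\eta f_v\alpha_v$.

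There are four states, labeled $*,\circ,+,-$. For each state and each node, consider the exact solution of the node relation whose incoming waves are taken from $\mathbf w^*$, from $\mathbf H(\mathbf w^\circ)$, or from the corresponding copy of $\mathbf H(\mathbf w)$. The values that this solution assigns to an incident edge $v$ are within $\eta f_v$ of that state's $\mathbf p_v$ and $\mathbf q_v$, except possibly at the upper end of a probed edge. To see this, recall that damping moves a block by at most $\eta f_v$, smoothing moves a leaf output by at most $\eta$, and $\mathbf w_v=\mathbf o_v$ on an edge that is not probed. Denote the exact solution at leaf $j$ in state $b$ by $(\hat p_j^b,\hat q_j^b)$.

Apply (3.2) at every interior node in the subtree below a probed edge. The terms on the intermediate edges cancel, apart from the perturbations just described. These subtrees are disjoint and contain no other probed edges. Hence the left side of (6.4) is at most

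$$C\mathcal E+\sum_{j=1}^N\Big(|(\hat q_j^*-\hat q_j^\circ)(\hat p_j^+-\hat p_j^-)|+|(\hat p_j^*-\hat p_j^\circ)(\hat q_j^+-\hat q_j^-)|\Big).\tag{6.5}$$

Fix a leaf, omit its subscript, and let $\phi$ be the convex function in its scaled relation. The numbers

$$B(b,c)=\phi(\hat p^b)-\phi(\hat p^c)-\hat q^c(\hat p^b-\hat p^c)$$

are nonnegative, and $B(b,c)+B(c,b)=(\hat p^b-\hat p^c)(\hat q^b-\hat q^c)$. Direct substitution shows that

$$\begin{aligned}(\hat q^*-\hat q^\circ)(\hat p^+-\hat p^-)&=B(+,\circ)-B(-,\circ)-B(+,*)+B(-,*),\\(\hat p^*-\hat p^\circ)(\hat q^+-\hat q^-)&=B(\circ,+)-B(\circ,-)-B(*,+)+B(*,-).\end{aligned}$$

Consequently, the sum in (6.5) is at most $\Gamma^*+\Gamma^\circ$, where

$$\Gamma^c=\sum_{j=1}^N\ \sum_{b\in\{+,-\}}(\hat p_j^b-\hat p_j^c)(\hat q_j^b-\hat q_j^c).$$

The interior maps are isometries, so (3.3) gives

$$4\Gamma^*=\|\mathbf H(\mathbf w)-\mathbf w^*\|^2-\|\mathbf S(\mathbf H(\mathbf w))-\mathbf S(\mathbf w^*)\|^2 .$$

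The same identity holds for $\Gamma^\circ$ with $\mathbf H(\mathbf w^\circ)$ in place of $\mathbf w^*$. After accounting for damping and smoothing, we obtain for $c\in\{*,\circ\}$

$$4\Gamma^c\le\|\mathbf w-\mathbf w^c\|^2-\|\mathbf o-\mathbf w^c\|^2+C\mathcal E\le2\|\mathbf g\|^2+C\mathcal E .$$

The last inequality holds because $\mathbf w-\mathbf w^c$ is the orthogonal sum of $\boldsymbol\Pi(\mathbf o-\mathbf w^c)$ and $\mathbf G(\mathbf g)$. Together with (6.5), this proves (6.4). ∎

### 6.2. Random perturbations.

A *random probe at depth $k$* has independent blocks $\mathbf g_v\sim\mathcal N(\mathbf 0,f_v^2\mathbf I)$ on the edges of that depth. Thus $\mathbb E\|\mathbf g\|^2\le M$. For each edge, define

$$\mathbf K_v=\mathbb E\,\frac{\partial\boldsymbol\psi_v}{\partial\mathbf g_v},$$

where the probe is at the depth of $v$.

**THEOREM 6.2.** *If the scaling is valid, then*

$$\sum_vf_v\Big(\|(\mathbf I-\mathbf K_v)^{\mathsf T}\Delta\mathbf p_v\|+\|(\mathbf I+\mathbf K_v)^{\mathsf T}\Delta\mathbf q_v\|\Big)\le CL^2M.\tag{6.6}$$

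*Proof.* Since $\boldsymbol\psi$ is Lipschitz continuous, Gaussian integration by parts [19] gives $\mathbb E[\boldsymbol\psi_v\mathbf g_v^{\mathsf T}]=f_v^2\mathbf K_v$. Let $X_v=\Delta\mathbf q_v^{\mathsf T}(\mathbf g_v+\boldsymbol\psi_v)$. For a unit vector $\mathbf e$, the variable $\zeta=\mathbf e^{\mathsf T}\mathbf g_v/f_v$ is standard normal, and

$$\mathbb E[X_v\zeta]=f_v\,\Delta\mathbf q_v^{\mathsf T}(\mathbf I+\mathbf K_v)\mathbf e .$$

By (4.4) and $\boldsymbol\psi(\mathbf 0)=\mathbf 0$, we have $\mathbb EX_v^2\le4M\|\Delta\mathbf q_v\|^2$. Also, $\mathbb E[\zeta^2\,1_{\{|\zeta|>L\}}]\le e^{-2L}$ since $L\ge6$. Split the expectation at $|\zeta|=L$, apply the Schwarz inequality to the tail, and maximize over $\mathbf e$. This yields

$$f_v\|(\mathbf I+\mathbf K_v)^{\mathsf T}\Delta\mathbf q_v\|\le L\,\mathbb E|X_v|+2\sqrt M\,e^{-L}\|\Delta\mathbf q_v\|.$$

The same argument applies to $\Delta\mathbf p_v^{\mathsf T}(\mathbf g_v-\boldsymbol\psi_v)$.

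By (6.3) and Proposition 6.1, the first terms on the right total at most $CLM$ at each of the $h\le L$ depths. By (6.2) and the choice of $C_0$, the second terms total at most 1. ∎

## 7. The rescaling algorithm.

The next lemma converts (6.6) into a change of variables.

**LEMMA 7.1.** *If $\|\mathbf K\|\le1$ and $\mathbf Q=\theta\mathbf I+(\mathbf I-\mathbf K)^{\mathsf T}/(2\theta)$, then $\|\mathbf Q\|\le2/\theta$ and $\|\mathbf Q^{-1}\|\le1/\theta$. Moreover, for all $\mathbf p$ and $\mathbf q$,*

$$\|\mathbf{Qp}\|+\|\mathbf Q^{-\mathsf T}\mathbf q\|\le3\theta(\|\mathbf p\|+\|\mathbf q\|)+\theta^{-3}\big(\|(\mathbf I-\mathbf K)^{\mathsf T}\mathbf p\|+\|(\mathbf I+\mathbf K)^{\mathsf T}\mathbf q\|\big).$$

*Proof.* The estimates for $\mathbf Q$ and $\mathbf{Qp}$ follow from the triangle inequality. The symmetric part of $\mathbf Q$ is at least $\theta\mathbf I$, which bounds the inverse. Since

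$$\tfrac12\mathbf Q^{-\mathsf T}(\mathbf I-\mathbf K)=\theta\mathbf I-\theta^2\mathbf Q^{-\mathsf T},$$

the decomposition $\mathbf q=\frac12(\mathbf I-\mathbf K)\mathbf q+\frac12(\mathbf I+\mathbf K)\mathbf q$ gives

$$\|\mathbf Q^{-\mathsf T}\mathbf q\|\le2\theta\|\mathbf q\|+\|(\mathbf I+\mathbf K)\mathbf q\|/(2\theta).$$

Finally, $\|\mathbf K\|\le1$ implies

$$\|(\mathbf I+\mathbf K)\mathbf q\|^2\le2\mathbf q^{\mathsf T}(\mathbf I+\mathbf K)\mathbf q\le2\|\mathbf q\|\,\|(\mathbf I+\mathbf K)^{\mathsf T}\mathbf q\|.$$

Hence $\|(\mathbf I+\mathbf K)\mathbf q\|\le2\theta^2\|\mathbf q\|+\|(\mathbf I+\mathbf K)^{\mathsf T}\mathbf q\|/(4\theta^2)$, and the result follows. ∎

---

**Algorithm 7.1** Multilevel rescaling for (1.1)

Initialize $\sigma=2a\rho$, $\mathbf P_v=\mathbf I$, and $\mathbf z_v^c=\mathbf t_v^c=\mathbf 0$.

Repeat $\lceil\ell\rceil+L$ times:

Step 1. Form the node maps. Apply Algorithm 5.1 with $\mathbf g=\mathbf 0$, and set $\tilde{\mathbf p}_v=\frac12(\boldsymbol\xi_v^{\downarrow+}+\boldsymbol\xi_v^{\uparrow+})$ and $\tilde{\mathbf q}_v=\frac12(\boldsymbol\xi_v^{\downarrow+}-\boldsymbol\xi_v^{\uparrow+})$.

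Step 2. At each depth, draw $\nu=\lceil128L/\theta^8\rceil$ independent random probes. For each probe, apply Algorithm 5.1 and compute $\mathbf J_v(\boldsymbol\xi)$ on the probed edges. Let $\tilde{\mathbf K}_v$ be the mean of these $\nu$ matrices.

Step 3. For each edge, set $\mathbf Q_v=\theta\mathbf I+(\mathbf I-\tilde{\mathbf K}_v)^{\mathsf T}/(2\theta)$ and update, in this order,

$$\mathbf z_v^c\leftarrow\mathbf z_v^c+\sigma\mathbf P_v^{-1}\tilde{\mathbf p}_v,\qquad\mathbf t_v^c\leftarrow\mathbf t_v^c+\sigma\mathbf P_v^{\mathsf T}\tilde{\mathbf q}_v,\qquad\mathbf P_v\leftarrow\mathbf Q_v\mathbf P_v .$$

Step 4. Set $\sigma\leftarrow\sigma/2$.

End

For $j\le n$, return $x_j=z_j^c$ if $P_j\ge1$, and $x_j=\operatorname{mid}\{lo_j,\,y_j+t_j^c,\,hi_j\}$ otherwise.

---

**PROPOSITION 7.2.** *There is an absolute constant $\theta$ with the following property. If an iteration of Algorithm 7.1 starts from a valid scaling, then with probability at least $1-O(L^2Me^{-L})$, it takes $O(L^{12}M)$ operations and produces a valid scaling.*

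*Proof.* The square of a standard normal variable exceeds $2L$ with probability at most $2e^{-L}$. Hence all the probes satisfy $\|\mathbf g\|^2\le2LM$, except with probability $O(L^2Me^{-L})$.

We use the following form of the matrix Hoeffding inequality, obtained from [20, Thm. 1.3] by Hermitian dilation. Consider $\nu$ independent, identically distributed square matrices of order at most $f$ and norm at most 1. Their mean differs from its expectation by more than $s$ in norm with probability at most $2f\exp(-\nu s^2/32)$. Apply this to the exact matrices $\mathbf J_v(\mathbf w(\mathbf g))$ with $s=\theta^4/2$. The probability of such a deviation on some edge is at most $2Me^{-L}$.

Suppose that neither exception occurs. Theorem 5.1 and Lemma 4.2 give

$$\|\tilde{\mathbf K}_v\|\le1,\qquad\|\tilde{\mathbf K}_v-\mathbf K_v\|\le\theta^4 .$$

They also bound the work, since Algorithm 5.1 is applied $O(L^2)$ times. Each $\mathbf Q_v$ is invertible, and it is positive at a leaf, so Steps 3 and 4 produce a scaling.

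By (3.1), the solution in the new scaling has components $2\mathbf Q_v(\mathbf p_v^*-\tilde{\mathbf p}_v)$ and $2\mathbf Q_v^{-\mathsf T}(\mathbf q_v^*-\tilde{\mathbf q}_v)$. The vectors $\tilde{\mathbf p}_v$ and $\tilde{\mathbf q}_v$ are within $e^{-L}$ of $\mathbf p_v^\circ$ and $\mathbf q_v^\circ$. Therefore, by (3.4),

$$|\mathbf w^*_{\rm new}|\le M+4\sum_vf_v\big(\|\mathbf Q_v\Delta\mathbf p_v\|+\|\mathbf Q_v^{-\mathsf T}\Delta\mathbf q_v\|\big).$$

Apply Lemma 7.1 with $\mathbf K=\tilde{\mathbf K}_v$. Replacing $\tilde{\mathbf K}_v$ by $\mathbf K_v$ on its right side changes the coefficient $3\theta$ to at most $4\theta$. By (6.2) and (6.6), there is a constant $C_1\ge1$, independent of $\theta$, such that

$$|\mathbf w^*_{\rm new}|\le C_1\Big(\frac{\theta M}{\eta}+\frac{L^2M}{\theta^3}\Big)=2C_1\theta\,\frac M\eta .$$

The equality is due to the definition of $\eta$ in (2.1). The new scaling is valid when $\theta=1/(2C_1)$. ∎

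*Proof of Theorem 1.1.* Every entry of $\mathbf z_v^*$ and $\mathbf t_v^*$ is at most $2a\rho$ in magnitude. Initially, (3.4) gives $|\mathbf w^*|\le4M$, so the first scaling is valid. By Proposition 7.2, all the iterations succeed, except with probability

$$O\big((\ell+L)L^2Me^{-L}\big)\le\ell e^{-L/2}\le\delta .$$

Consider the final scaling and a leaf $j\le n$. If $P_j\ge1$, then $|x_j-x_j^*|\le\sigma|p_j^*|$. If $P_j<1$, then (1.2) gives $|x_j-x_j^*|\le|t_j^c-t_j^*|\le\sigma|q_j^*|$. It follows that

$$\|\mathbf x-\mathbf x^*\|\le\sigma|\mathbf w^*|\le2a\rho\,2^{-\ell-L}M/\eta\le\epsilon .$$

The number of operations is $O(L^{12}M(\ell+L))$. By Proposition 2.1, $M=O(W\log N)$ and $L=O(\log(W\ell/\delta))$, which gives the stated bound. ∎

For a linear program with bounded variables, no estimate of a multiplier is needed.

**COROLLARY 7.3.** *Suppose that the linear program*

$$\min\{\boldsymbol\pi^{\mathsf T}\mathbf x:\ \mathbf{Ax}=\mathbf b,\quad\mathbf{lo}\le\mathbf x\le\mathbf{hi}\}$$

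*is feasible with optimal value $\pi^*$, and that $R$ bounds $a$, $\|\boldsymbol\pi\|$, and the norm of every point in the box. Let $\epsilon,\delta\in(0,1)$ and $\ell=\log_2(2+R/\epsilon)$. With probability at least $1-\delta$, a point in the box satisfying*

$$\|\mathbf{Ax}-\mathbf b\|\le\epsilon\qquad\text{and}\qquad\boldsymbol\pi^{\mathsf T}\mathbf x\le\pi^*+\epsilon$$

*is computed in $O(W\ell\log^{14}(W\ell/\delta))$ operations.*

*Proof.* Let $\tau=\epsilon^2/(20R^2)$, and project $(-\boldsymbol\pi/\tau,\mathbf 0)$ onto

$$\{(\mathbf x,\mathbf s):\ \mathbf{Ax}+\tau\mathbf s=\mathbf b,\quad\mathbf{lo}\le\mathbf x\le\mathbf{hi}\}.$$

The new columns leave the $c_i$ unchanged and at most double $W$. The first block $\mathbf x_\tau$ of the projection minimizes

$$\boldsymbol\pi^{\mathsf T}\mathbf x+\frac\tau2\|\mathbf x\|^2+\frac1{2\tau}\|\mathbf{Ax}-\mathbf b\|^2$$

over the box. Comparison with a solution of the linear program gives $\boldsymbol\pi^{\mathsf T}\mathbf x_\tau\le\pi^*+\epsilon/2$ and $\|\mathbf{Ax}_\tau-\mathbf b\|^2\le5\tau R^2=\epsilon^2/4$.

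By (1.2), the multiplier is $(\mathbf b-\mathbf{Ax}_\tau)/\tau^2$, so we may take $\rho=R+\tau^{-2}$. Apply Theorem 1.1 with accuracy $\epsilon/(2R)$ and truncate the result to the box. Since $\|\mathbf A\|\le a\le R$, both inequalities follow. ∎

## 8. Conclusions.

For a matrix with a bounded number of nonzeros in each row, it was shown that inequality constraints raise the cost of an $\epsilon$-accurate projection above that of a conventional sparse Cholesky factorization by at most logarithmic factors. The result holds for every pattern and ordering. It rests on Theorem 5.1, in which each separator is updated at a rate proportional to the size of its waves, and on Theorem 6.2, which allows these sizes to be kept small in the aggregate.

The algorithm is randomized, the analysis assumes exact arithmetic, and the constants and logarithmic factors are large. No implementation was tested, and no claim is made about practical speed. It remains open whether the factors $d_i+1$ in (1.3) can be removed, and whether nested dissection with fast matrix multiplication can be matched for every pattern.
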